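\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\BOne}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{A sharp central limit theorem for $k$-additive Choquet integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Choquet integral of a $k$-additive capacity is a Lov\'asz extension of degree at most $k$. For fixed $k$ and independent uniform inputs, we determine exactly which sequences of Shapley values $\phi$ force this integral to be asymptotically normal. With $h=\sum_i\phi_i^2$, the condition is that the criteria with $\phi_i>\eps h^{\beta}$ contribute $o(h)$ to this sum for every $\eps>0$. The exponent has the classical value $\beta=1/2$ for $k\leq 2$, but $\beta=2/3$ for every $k\geq 3$. The proof rests on a Berry--Esseen bound that involves only the coefficients of the best linear approximation. This bound holds for every nondegenerate input law with a finite fourth moment, with a constant depending on $k$ and on the law. Its order is optimal for uniform inputs and $k\geq 3$. For uniform inputs and arbitrary capacities, we also give a sharp bound on the share of variance explained by the best $k$th approximation in terms of the share explained by the linear one.
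\end{abstract}

\begin{keyword}
Lov\'asz extension \sep discrete Choquet integral \sep $k$-additive capacity \sep power index \sep central limit theorem \sep least squares approximation.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

In multicriteria decision making, the importance of groups of criteria from $N:=\{1,\ldots,n\}$ is described by a {\em capacity}, that is, a nondecreasing set function $v:2^N\to\R$ with $v(\varnothing)=0$ and $v(N)=1$. Its M\"obius transform $a$ defines two functions on $\R^n$,
$$
f(\bx):=\sum_{S\neq\varnothing}a(S)\prod_{i\in S}x_i,\qquad \hat f(\bx):=\sum_{S\neq\varnothing}a(S)\min_{i\in S}x_i .
$$
The first is the multilinear extension of $v$. The second is its Lov\'asz extension, or {\em Choquet integral}. Following Grabisch \cite{Gra97}, we call $v$ {\em $k$-additive}\/ if $a(S)=0$ whenever $|S|>k$. The importance of a single criterion is usually reported through its Shapley value, which Owen's formula \cite{Owe72} expresses as
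\begin{equation}\label{eq:owen}
\phi_i=\int_0^1\partial_if(p,\ldots,p)\,dp .
\end{equation}
These numbers are nonnegative and add up to one.

Marichal and Mathonet \cite{MarMat08} computed the orthogonal projection $A_k\hat f$ of $\hat f$, in $L^2([0,1]^n)$, onto the space $V_k$ spanned by the constants and the minima of at most $k$ variables. The coefficient of $\min_{i\in S}x_i$ in $A_{|S|}\hat f$ is their interaction index $I_M(v,S)$. Their setting treats the score
$$
W:=\hat f(X_1,\ldots,X_n)
$$
of an alternative with independent, identically distributed inputs as a random variable. It is then natural to ask what the indices tell us about the law of $W$.

Kojadinovic and Marichal \cite{KojMar09} give exact formulas for this law, with $n!$ terms, for uniform and exponential inputs. For large $n$ they suggest a mixture of $n!$ normal laws, based on Stigler's theorem on order statistics \cite{Sti74}, and they point out that the hypotheses can seldom be verified \cite[\S7]{KojMar09}. When $v$ is symmetric and $k$-additive, $W$ is a $U$-statistic and the classical theory applies \cite{Hoe48}. Without symmetry, the general theorems on polynomials in independent variables need information beyond the importance of each variable. Small influences allow one to replace the variables by Gaussian ones \cite{MosOdoOle10}, but normality requires a further hypothesis on the fourth moment \cite{Jon90}, on the Hessian \cite{Cha09}, or on the coefficient tensors \cite{DeSer14}.

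We show that, for $k$-additive capacities, monotonicity makes such hypotheses unnecessary. Let $w_1,\ldots,w_n$ be the coefficients of the best linear approximation of $W$. If the input law is nondegenerate and has a finite fourth moment, then the Kolmogorov distance $d(W)$ between the standardized score and the standard normal law satisfies
\begin{equation}\label{eq:intro}
d(W)\leq C\,\frac{\max_i w_i^{3/2}}{\sum_i w_i^2},
\end{equation}
where $C$ depends only on $k$ and on the law (see Section 2). Taking Boolean inputs, we obtain a central limit theorem for monotone pseudo-Boolean functions of bounded degree.

For uniform inputs and $k\geq3$, the order of (\ref{eq:intro}) cannot be improved. This leads to a necessary and sufficient condition for a sequence of Shapley values to force asymptotic normality (see Section 3). In terms of the number of criteria, $\max_i\phi_i=o(n^{-1/2})$ suffices for $k\leq2$, as it does for weighted means. For every fixed $k\geq3$, the condition $\max_i\phi_i=o(n^{-2/3})$ suffices, whereas $\max_i\phi_i=O(n^{-2/3})$ does not.

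Monotonicity also constrains the approximations $A_k\hat f$ of an arbitrary capacity. If $R_k$ is the share of variance explained by $A_k\hat f$ for uniform inputs, then $R_k\leq C\,R_1\log^{k-1}(e/R_1)$, where $C$ depends only on $k$ and the power of the logarithm is optimal (see Section 4).

We write $s:=|S|$, $\BOne:=(1,\ldots,1)$, and $g_i:=\partial_if$. The polynomial $g_i$ does not involve $x_i$, and on $[0,1]^n$ we have $g_i\geq0$ and $0\leq f\leq1$. The Euclidean norm is $|\cdot|$ and the $L^q$ norm of a random variable is $\|\cdot\|_q$. Unless stated otherwise, $C$ denotes a constant that depends only on $k$ and on the input law and may change from line to line. The sign $\asymp$ means equality up to such constants.

\section{Normal approximation of $k$-additive Choquet integrals}

Throughout this section $v$ is a $k$-additive capacity, and the $X_i$ are independent with a common nondegenerate law $\mu$ having a finite fourth moment. We put $\sigma^2:=\Var(W)$ and
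$$
d(W):=\sup_{x\in\R}\big|\Pr(W\leq\E W+x\sigma)-\Phi(x)\big| ,
$$
where $\Phi$ is the standard normal distribution function.

We first recall the Hoeffding decomposition. A square integrable function $U$ of $n$ independent variables is an orthogonal sum $\sum_SU_S$, where $U_S$ depends only on the variables in $S$ and has mean zero in each of them. We say that $U$ has {\em order}\/ at most $r$ if $U_S=0$ for $s>r$, or equivalently if $U$ is a sum of functions of at most $r$ variables. The order of a product is at most the sum of the orders.

For $q\geq2$ one has $\|U+V\|_q^2\leq\|U\|_q^2+(q-1)\|V\|_q^2$ whenever $\E[V\mid U]=0$; see Rio \cite{Rio09}. Applied to one variable after another, this gives
$$
\|U\|_q^2\leq\sum_S(q-1)^s\,\|U_S\|_q^2 .
$$
We use two standard consequences. For a polynomial $Q$, let $[Q]$ be the Euclidean norm of its list of coefficients. If $Q$ is multilinear of degree at most $r$ and the $y_l$ are independent, centered, and valued in $[-1,1]$, then
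\begin{equation}\label{eq:B1}
\|Q(\by)\|_q\leq q^{r/2}\,[Q].
\end{equation}
On a product of finite probability spaces whose points all have mass at least $1/8$, we have $\|U_S\|_4^4\leq8^s\|U_S\|_2^4$. Hence every $U$ of order at most $r$ on such a product satisfies
\begin{equation}\label{eq:B2}
\|U\|_4\leq3^r\|U\|_2,\qquad \|U\|_2\leq9^r\|U\|_1,
\end{equation}
where the second inequality follows from the first by H\"older's inequality.

To decompose $W$, set
$$
p_t:=\Pr(X_1>t),\qquad \xi_i(t):=1_{\{X_i>t\}}-p_t,\qquad \xi_S(t):=\prod_{i\in S}\xi_i(t).
$$
Since $\xi_i(t)=0$ almost surely when $p_t\in\{0,1\}$, integrals in $t$ will run over $T:=\{t\mid 0<p_t<1\}$. Writing each minimum as an integral over its level sets, we get
\begin{equation}\label{eq:layer}
W-\E W=\int\big[f(p_t\BOne+\xi(t))-f(p_t\BOne)\big]dt=\sum_{S\neq\varnothing}\int\partial_Sf(p_t\BOne)\,\xi_S(t)\,dt .
\end{equation}
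The terms of the last sum are the components $W_S$. This identity holds for every Lov\'asz extension, monotone or not.

\begin{defn}\label{de:index}
The {\em power index induced by $\mu$}\/ is $w_i:=\Cov(W,X_i)/\Var(X_1)$, the coefficient of $X_i$ in the best linear approximation of $W$. We put
$$
\delta:=\max_i w_i,\qquad H:=\sum_iw_i^2 .
$$
\end{defn}

By (\ref{eq:layer}),
\begin{equation}\label{eq:w}
w_i=\int g_i(p_t\BOne)\,\kappa(t)\,dt,\qquad \kappa(t):=\frac{\Cov(X_1,\xi_1(t))}{\Var(X_1)},
\end{equation}
and $\kappa$ is a positive probability density on $T$. In particular $w_i\geq0$ and $H>0$. For uniform inputs, $w_i=I_M(v,\{i\})$. For standard normal inputs, $\kappa$ is the normal density and $w_i$ is the Shapley value. For fair bits, $w_i$ is the Banzhaf index.

Let $P:=\{p_t\mid t\in T\}$.

\begin{prop}\label{prop:index}
\begin{itemize}
\item[(i)] We have $g_i(p\BOne)\leq Cw_i$ for all $p\in P$.
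\item[(ii)] If $\mu$ has infinite support, then $w_i\asymp\phi_i$.
\item[(iii)] We have $\sum_ig_i\leq2k^2$ on $[0,1]^n$. In particular $H\leq2k^2\delta$.
\end{itemize}
\end{prop}

\begin{pf*}{Proof.}
On the polynomials $u$ of degree at most $k$, consider the seminorms $\int|u(p_t)|\kappa(t)\,dt$ and $\sup_P|u|$. Since $p_t$ is right continuous, they have the same kernel, so they are equivalent. If $\mu$ has infinite support, then $P$ is infinite and both are norms, equivalent to $\int_0^1|u|$. Taking $u(p)=g_i(p\BOne)\geq0$ proves (i) and (ii).

By Markov's inequality, a polynomial of degree at most $k$ that maps $[0,1]$ into itself has derivative at most $k^2$ in absolute value there. Apply this at $t=1$ to $f(t\bx)$ and to $f(\BOne-t(\BOne-\bx))$. We obtain $\sum_ix_ig_i(\bx)\leq k^2$ and $\sum_i(1-x_i)g_i(\bx)\leq k^2$, which proves (iii).\qed
\end{pf*}

Fix a subset $P_0\subseteq P$ with $k+1$ elements, or take $P_0=P$ if $P$ has fewer. Fix also $\eta>0$ such that $P_0\subseteq[2\eta,1-2\eta]$. By Lagrange interpolation, every polynomial $U$ of degree at most $k$ with values in a normed space satisfies
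\begin{equation}\label{eq:lagr}
\sup_{p\in P}\|U(p)\|\leq C\max_{p\in P_0}\|U(p)\| .
\end{equation}
The next proposition is a routine application of (\ref{eq:B2}) to the nonnegative polynomials $g_i$.

\begin{prop}\label{prop:local}
There are numbers $m_{ij}$ with $\sum_jm_{ij}^2\leq Cw_i^2$ such that
$$
\|g_i(p\BOne+\by)\|_4\leq Cw_i,\qquad \|\partial_jg_i(p\BOne+\by)\|_4\leq m_{ij}
$$
for all $p\in P$ and all independent centered variables $y_1,\ldots,y_n$ valued in $[-1,1]$.
\end{prop}

\begin{pf*}{Proof.}
Let $G_p$ be the polynomial $\by\mapsto g_i(p\BOne+\by)$ and let $\epsilon$ be a vector of independent fair signs. For $p\in P_0$, the variable $G_p(\eta\epsilon)$ is nonnegative with mean $g_i(p\BOne)$. Thus
$$
\eta^k[G_p]\leq\|G_p(\eta\epsilon)\|_2\leq9^kg_i(p\BOne)\leq Cw_i .
$$
We also have $\sum_j[\partial_jG_p]^2\leq k[G_p]^2$. By (\ref{eq:lagr}), it follows that $\sup_P[G_p]\leq Cw_i$ and $\sum_j\sup_P[\partial_jG_p]^2\leq Cw_i^2$. We conclude by (\ref{eq:B1}), with $m_{ij}:=2^k\sup_P[\partial_jG_p]$.\qed
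\end{pf*}

Now put
$$
\Lambda:=\delta^2H\quad\mbox{if }k\leq2,\qquad\qquad\Lambda:=\delta^3\quad\mbox{if }k\geq3 .
$$
In both cases $\sum_iw_i^4\leq\delta^2H\leq C\Lambda$. The following lemma is the main step. It uses the fact that a nonnegative polynomial has a small derivative where it is small, together with the global bound of Proposition~\ref{prop:index}(iii).

\begin{lem}\label{lemma:key}
Let $p,p'\in P$ and let $(y_l,z_l)$, $l\in N$, be independent, identically distributed centered pairs valued in $[-1,1]^2$. Then
$$
\E\,\big|\nabla^2f(p\BOne+\by)\,\nabla f(p'\BOne+\bz)\big|^2\leq C\Lambda .
$$
\end{lem}

\begin{pf*}{Proof.}
See Appendix A.\qed
\end{pf*}

\begin{prop}\label{prop:overlap}
Under the assumptions of Lemma~\ref{lemma:key},
$$
\Var\Big(\sum_ig_i(p\BOne+\by)\,g_i(p'\BOne+\bz)\Big)\leq C\Lambda .
$$
\end{prop}

\begin{pf*}{Proof.}
Write $\bx:=p\BOne+\by$ and $\bx':=p'\BOne+\bz$. Resampling $(y_j,z_j)$ moves this pair by some $(u,u')\in[-2,2]^2$. By multilinearity, the sum changes by
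$$
u\,\big(\nabla^2f(\bx)\nabla f(\bx')\big)_j+u'\,\big(\nabla^2f(\bx')\nabla f(\bx)\big)_j+uu'\sum_i\partial_ig_j(\bx)\,\partial_ig_j(\bx').
$$
The last sum has $L^2$ norm at most $\sum_im_{ji}^2\leq Cw_j^2$. The Efron--Stein inequality and Lemma~\ref{lemma:key} therefore bound the variance by $C\Lambda+C\sum_jw_j^4$.\qed
\end{pf*}

We can now derive the normal approximation. We use Stein's method in the form given by Chatterjee \cite{Cha08}, and we treat the remainder by the monotonicity argument of Shao and Zhang \cite{ShaZha19}.

\begin{thm}\label{thm:BE}
Let $v$ be a $k$-additive capacity, and let the inputs be independent with a common nondegenerate law $\mu$ having a finite fourth moment. Then $\Var(W)\asymp H$ and
$$
d(W)\leq C\,\frac{\delta^{3/2}}{H}.
$$
If $k\leq2$, then $d(W)\leq C\delta/\sqrt H$. The constants depend only on $k$ and $\mu$.
\end{thm}

\begin{pf*}{Proof.}
Let $X'$ be an independent copy of $X$. A superscript $(j)$ means that $X_j$ is replaced by $X_j'$, and $\E_j$ denotes integration over $(X_j,X_j')$. Put $e_i(t):=\xi_i(t)-\xi_i^{(i)}(t)$, so that $|e_i|\leq1$ and $\int|e_i|\,dt=|X_i-X_i'|$. With $G:=\sum_{S\neq\varnothing}W_S/s$, formula (\ref{eq:layer}) gives
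\begin{eqnarray*}
D_i&:=&W-W^{(i)}=\int e_i(t)\,g_i(p_t\BOne+\xi(t))\,dt,\\
B_i&:=&G-G^{(i)}=\int_0^1\!\!\int e_i(t)\,g_i(p_t\BOne+\rho\,\xi(t))\,dt\,d\rho .
\end{eqnarray*}
For $j\neq i$, the differences $D_i-D_i^{(j)}$ and $B_i-B_i^{(j)}$ are given by the same integrals, with $g_i$ replaced by $e_j(t)\partial_jg_i$ and $\rho\,e_j(t)\partial_jg_i$, respectively. We condition on $(X_i,X_i')$ and use Minkowski's inequality and Proposition~\ref{prop:local}. This yields
\begin{equation}\label{eq:diff}
\|D_i\|_4+\|B_i\|_4\leq Cw_i,\qquad \|D_i-D_i^{(j)}\|_4+\|B_i-B_i^{(j)}\|_4\leq Cm_{ij}.
\end{equation}
The inequalities of Bessel and of Efron and Stein now give
$$
\Var(X_1)\,H\leq\sigma^2\leq\frac12\sum_i\E D_i^2\leq CH .
$$

Set $\Gamma:=\frac12\sum_iD_iB_i$ and $\Gamma^*:=\frac12\sum_iD_i|B_i|$. We claim that
\begin{equation}\label{eq:stein}
\sigma^2\,d(W)\leq\|\Gamma-\E\Gamma\|_2+4\,\|\Gamma^*\|_2 .
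\end{equation}
To prove this we may shift and rescale $W$ so that $\E W=0$ and $\sigma=1$. For every square integrable function $U$ of $X$,
$$
\frac12\sum_i\E\big[(U-U^{(i)})B_i\big]=\sum_i\sum_{S\ni i}\frac{\E[U_SW_S]}{s}=\E[UW].
$$
In particular $\E\Gamma=1$. Let $F$ be the bounded solution of $F'(x)-xF(x)=1_{\{x\leq z\}}-\Phi(z)$. Then $|F'|\leq1$, and $xF(x)$ is nondecreasing with values in $[-1,1]$; see \cite[Lemma 2.3]{CheGolSha11}. Taking $U=F(W)$, we obtain
\begin{eqnarray*}
\Pr(W\leq z)-\Phi(z)&=&\E\big[F'(W)(1-\Gamma)\big]\\
&&\null+\frac12\sum_i\E\Big[B_i\int_{-D_i}^0\big(F'(W)-F'(W+u)\big)\,du\Big].
\end{eqnarray*}
Up to an additive constant, $F'$ is the difference of two nondecreasing functions with values in $[-1,1]$. For such a function $\psi$,
$$
0\leq\int_{-D_i}^0\big(\psi(W)-\psi(W+u)\big)\,du\leq D_i\big(\psi(W)-\psi(W^{(i)})\big).
$$
Exchanging $X_i$ and $X_i'$ swaps $W$ and $W^{(i)}$, changes the sign of $D_i$, and fixes $|B_i|$. The contribution of $\psi$ is therefore at most $2\,\E[\Gamma^*\psi(W)]\leq2\|\Gamma^*\|_2$ in absolute value. This proves (\ref{eq:stein}).

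It remains to bound the right-hand side of (\ref{eq:stein}) by $C\sqrt\Lambda$. Let $\omega_i$ stand for $D_iB_i$, or else for $D_i|B_i|$. In the Hoeffding decomposition with respect to the pairs $(X_l,X_l')$, the $S$-component of $\sum_i(\omega_i-\E_i\omega_i)$ is $\sum_{i\in S}(\omega_i)_S$. By the Cauchy--Schwarz inequality and (\ref{eq:diff}),
\begin{eqnarray*}
\Big\|\sum_i(\omega_i-\E_i\omega_i)\Big\|_2^2&\leq&\sum_i\sum_Ss\,\|(\omega_i)_S\|_2^2=\sum_{i,j}\|\omega_i-\E_j\omega_i\|_2^2\\
&\leq&\sum_i\Big(\|\omega_i\|_2^2+\sum_{j\neq i}\|\omega_i-\omega_i^{(j)}\|_2^2\Big)\\
&\leq& C\sum_i\Big(w_i^4+w_i^2\sum_jm_{ij}^2\Big)\leq C\Lambda .
\end{eqnarray*}
Since $\E_i(D_i|B_i|)=0$, this settles $\Gamma^*$. For $\Gamma$ we must also consider
$$
\frac12\sum_i\E_i(D_iB_i)=\int_0^1\!\!\int\!\!\!\int\gamma(t,t')\sum_ig_i(p_t\BOne+\xi(t))\,g_i(p_{t'}\BOne+\rho\,\xi(t'))\,dt\,dt'\,d\rho,
$$
where $\gamma(t,t'):=\E[\xi_1(t)\xi_1(t')]$ is nonnegative with total integral $\Var(X_1)$. By Minkowski's inequality and Proposition~\ref{prop:overlap}, this variable has standard deviation at most $C\sqrt\Lambda$.\qed
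\end{pf*}

\begin{exmp}\label{ex:1}
Suppose that $\mu$ has infinite support. Since $\sum_i\phi_i^2\geq1/n$, Proposition~\ref{prop:index}(ii) gives
\begin{equation}\label{eq:n}
d(W)\leq C\,n\,\max_i\phi_i^{3/2}.
\end{equation}
Thus every $k$-additive capacity with equal Shapley values satisfies $d(W)\leq Cn^{-1/2}$, whatever its interactions.

Suppose instead that the inputs are fair bits. Then $W=f(X)$ is an arbitrary normalized monotone pseudo-Boolean function of degree at most $k$. If all its Banzhaf indices are equal to $b$, then $d(W)\leq C/(n\sqrt b)$.
\end{exmp}

\section{A new Lindeberg condition}

For a weighted mean, the relevant ratio is $\delta/\sqrt H$, which can be much smaller than $\delta^{3/2}/H$. The next lemma shows that the loss is real from degree three on. Write $h:=\sum_i\phi_i^2$. A group of criteria that carries a fixed part of $h$ can skew the score as soon as its total importance is $O(h^{1/3})$.

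\begin{lem}\label{lemma:skew}
For every $\eps\in(0,1)$ there is $c=c(\eps)>0$ with the following property. Let $\phi$ be a probability vector on $N$, let $J\subseteq N$, and put $\alpha:=\sum_{i\in J}\phi_i$. Assume that
$$
\max_i\phi_i\leq c\sqrt h,\qquad\alpha\leq c,\qquad\sum_{i\in J}\phi_i^2\geq\eps h .
$$
Then there is a $3$-additive capacity with Shapley value $\phi$ such that, for uniform inputs,
$$
d(W)\geq c\,\min\big\{1,\sqrt{h/\alpha^3}\big\}.
$$
\end{lem}

\begin{pf*}{Proof.}
See Appendix B.\qed
\end{pf*}

We are now in a position to characterize the Shapley values that force normality. The vectors in the next statement may have any lengths, and we omit the index of the sequence.

\begin{thm}\label{thm:main}
Fix $k\geq1$, and put $\beta:=1/2$ if $k\leq2$ and $\beta:=2/3$ if $k\geq3$. Let the inputs be independent and uniform on $[0,1]$. For a sequence of probability vectors $\phi$, the following conditions are equivalent:
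\begin{itemize}
\item[(i)] $d(W)\to0$ for every sequence of $k$-additive capacities with Shapley values $\phi$,
\item[(ii)] for every $\eps>0$,
$$
\frac1h\sum_{i:\ \phi_i>\eps h^{\beta}}\phi_i^2\longrightarrow0 .
$$
\end{itemize}
Moreover, (ii) implies (i) for every fixed input law with infinite support and a finite fourth moment.
\end{thm}

\begin{pf*}{Proof.}
For $\beta=1/2$, condition (ii) just says that $\max_i\phi_i=o(\sqrt h)$.

$(ii)\Rightarrow(i)$ We have $w_i\asymp\phi_i$, so the case $k\leq2$ follows from Theorem~\ref{thm:BE}. Let $k\geq3$. Let $\eps$ tend to zero so slowly that $J:=\{i\mid\phi_i>\eps h^{2/3}\}$ still satisfies $\sum_{i\in J}\phi_i^2=o(h)$. In $f$, replace each $x_i$ with $i\in J$ by the mean of its own $\ell$ new variables, where $\ell\geq\eps^{-1}h^{-2/3}$. The resulting polynomial is multilinear, nondecreasing on the cube, and of degree at most $k$. It thus defines a $k$-additive capacity, whose score we call $W'$.

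By (\ref{eq:owen}), the Shapley values outside $J$ are unchanged, and each variable replacing $x_i$ has the value $\phi_i/\ell$. All values are now at most $\eps h^{2/3}$, and their squares add up to $h-o(h)$. Theorem~\ref{thm:BE} gives $d(W')=O(\eps^{3/2})\to0$.

By (\ref{eq:layer}), the variables $W-\E W$ and $W'-\E W'$ have the same conditional expectation given $(X_i)_{i\notin J}$. By the Efron--Stein inequality and (\ref{eq:diff}), the squared $L^2$ distance of each from this conditional expectation is at most $C\sum_{i\in J}\phi_i^2=o(h)$. Since $\Var(W)\asymp h$, it follows that $d(W)\to0$.

$(i)\Rightarrow(ii)$ First apply (i) to the weighted means $\sum_i\phi_iX_i$. After standardization they have bounded sixth moments, and their fourth cumulant is $-\frac65\sum_i\phi_i^4/h^2$. This cumulant must tend to zero, so $\max_i\phi_i=o(\sqrt h)$. This settles the case $k\leq2$. It also shows that $h\to0$, because $h\leq\max_i\phi_i$.

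Let $k\geq3$ and suppose that (ii) fails. For some fixed $\eps\in(0,1)$, the set $J:=\{i\mid\phi_i>\eps h^{2/3}\}$ then satisfies $\sum_{i\in J}\phi_i^2\geq\eps h$ along a subsequence. Moreover,
$$
\alpha=\sum_{i\in J}\phi_i\leq\frac{h}{\eps h^{2/3}}=\frac{h^{1/3}}{\eps}\longrightarrow0 .
$$
Lemma~\ref{lemma:skew} provides $3$-additive capacities with $d(W)\geq c\,\eps^{3/2}$ along this subsequence, which contradicts (i).\qed
\end{pf*}

The same lemma shows that Theorem~\ref{thm:BE} and (\ref{eq:n}) have the right order in the whole range between nearly equal importances and the threshold $n^{-2/3}$.

\begin{cor}\label{cor:sharp}
Let the inputs be uniform. There are absolute constants $K,c_0>0$ such that, for all large $n$ and all $b\in[K/n,\,n^{-2/3}]$, some $3$-additive capacity on $n$ criteria satisfies $\max_i\phi_i=b$, $\delta\asymp b$, $H\asymp1/n$, and
$$
d(W)\geq c_0\,n\,b^{3/2}.
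$$
\end{cor}

\begin{pf*}{Proof.}
Give the value $b$ to each criterion of a set $J$ of size $\lceil1/(nb^2)\rceil$, and share the rest equally among the other criteria. Then $\alpha\leq2/(nb)\leq2/K$. For large $K$ we have $|J|\leq n/2$, the other values are at most $b$, and
$$
\frac1n\leq\sum_{i\in J}\phi_i^2\leq h\leq\frac4n .
$$
Hence $h/\alpha^3\geq n^2b^3/8$. We apply Lemma~\ref{lemma:skew} with $\eps=1/4$, and then Proposition~\ref{prop:index}(ii).\qed
\end{pf*}

\section{Approximations of arbitrary Choquet integrals}

In this section the inputs are uniform on $[0,1]$ and $v$ is any capacity. For $1\leq k\leq n$, put $R_k:=\Var(A_k\hat f)/\sigma^2$. We have $w_i=I_M(v,\{i\})$ and $R_1=H/(12\sigma^2)$.

If $v$ is $k$-additive, that is, if $R_k=1$, then Theorem~\ref{thm:BE} shows that $R_1$ is bounded away from zero. The next theorem extends this to all values of $R_k$. It is a counterpart, for the projections $A_k$, of the inequalities on Fourier levels of monotone Boolean functions due to Talagrand \cite{Tal96}, Benjamini, Kalai, and Schramm \cite{BenKalSch99}, and Keller and Kindler \cite{KelKin13}. For related bounds normalized by the variance, see Caravenna and Donadini \cite{CarDon25}.

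\begin{thm}\label{thm:level}
For uniform inputs, every capacity, and $1\leq k\leq n$,
$$
R_k\leq C\,R_1\log^{k-1}(e/R_1)
$$
and
$$
\sum_{|S|=k}I_M(v,S)^2\leq C\,\log^{k-1}(e/R_1)\,\sum_iI_M(v,\{i\})^2,
$$
where $C$ depends only on $k$.
\end{thm}

\begin{pf*}{Proof.}
Let $Q:=(A_k\hat f)(X)-\E W$, so that $\|Q\|_2^2=\E[WQ]$. By (\ref{eq:layer}), $Q$ is an orthogonal sum
$$
Q=\sum_{1\leq s\leq k}\int_0^1q_S(t)\,\xi_S(t)\,dt,
$$
where the $q_S$ are polynomials of degree at most $k$, and $q_S=I_M(v,S)$ when $s=k$. For $i\in S$, the derivative of $\int_0^1 q\,\xi_S\,dt$ with respect to $X_i$ is almost surely $q(X_i)\,\xi_{S\setminus\{i\}}(X_i)$. So this integral vanishes only for $q=0$, and equivalence of norms gives
\begin{equation}\label{eq:qS}
\sum_S\max_{[0,1]}q_S^2\leq C\,\|Q\|_2^2 .
\end{equation}
It therefore suffices to prove that $\|Q\|_2^2\leq CH\log^{k-1}(e/R_1)$.

We group the sets $S$ by their least element and put
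$$
Q_i(t):=\sum_{\min S=i}q_S(t)\,\xi_{S\setminus\{i\}}(t),\qquad \pi_i^2:=\sum_{\min S=i}\max_{[0,1]}q_S^2 .
$$
Let $u_i(t)$ be the result of integrating $W\xi_i(t)$ over $X_i$. Both factors are nondecreasing in $X_i$ and the second is centered, so $u_i(t)\geq0$. Since $Q_i(t)$ does not involve $X_i$,
$$
\|Q\|_2^2=\sum_i\int_0^1\E[u_i(t)Q_i(t)]\,dt,\qquad\mbox{while}\qquad\int_0^1\E u_i(t)\,dt=\frac{w_i}{12}.
$$

Let $r\geq2$ be even, and let $d_i^2$ be the sum of $\|W_S\|_2^2$ over all $S\ni i$ with $s\leq rk$. Then $\sum_id_i^2\leq rk\sigma^2$. The function $\xi_i(t)Q_i(t)^r$ has order at most $rk$ and mean zero in $X_i$. Hence, by (\ref{eq:B1}),
$$
\E[u_i(t)Q_i(t)^r]=\E[W\xi_i(t)Q_i(t)^r]\leq d_i\,\|Q_i(t)\|_{2r}^r\leq d_i\big((2r)^{(k-1)/2}\pi_i\big)^r .
$$
We apply H\"older's inequality first with the weight $u_i$, and then to the sum over $i$. Together with (\ref{eq:qS}), this gives
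$$
\|Q\|_2^2\leq(2r)^{(k-1)/2}\sum_iw_i^{1-1/r}d_i^{1/r}\pi_i\leq C\,r^{(k-1)/2}\,H^{(1-1/r)/2}\,\sigma^{1/r}\,\|Q\|_2 .
$$
Thus $\|Q\|_2^2\leq Cr^{k-1}HR_1^{-1/r}$, and we choose $r=2\lceil\log(e/R_1)\rceil$.\qed
\end{pf*}

In particular, if the best linear approximation explains a vanishing share of the variance, then so does the best approximation of every fixed degree. We end by showing that the logarithmic factor in the first inequality is needed.

\begin{prop}\label{prop:log}
For every $k\geq2$ there are $c_k>0$ and capacities with arbitrarily small $R_1$ such that $R_k\geq c_kR_1\log^{k-1}(e/R_1)$.
\end{prop}

\begin{pf*}{Proof.}
See Appendix C.\qed
\end{pf*}

\section*{Appendix A: Proof of Lemma \ref{lemma:key}}

If $k\leq2$, then $\nabla^2f$ is constant and each $g_i$ is affine. Since $g_i\geq0$ on the cube, for $p\in P_0$ we have $2\eta\sum_j|\partial_jg_i|\leq g_i(p\BOne)\leq C\delta$. The symmetric matrix $\nabla^2f$ thus has operator norm at most $C\delta$, and Proposition~\ref{prop:local} gives the bound $C\delta^2H$. For $k\geq3$ we proceed in three steps.

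{\em Step 1: a pointwise inequality.} We show that
\begin{equation}\label{eq:point}
\big|c^{\top}\nabla^2f(\bx)\,b\big|\leq C\Big(\sum_ig_i(\bx)\,c_i^2\Big)^{1/2}
\end{equation}
for all $\bx\in[\eta,1-\eta]^n$, $b\in[-1,1]^n$, and $c\in\R^n$.

Let $u$ be a polynomial of degree at most $k$ that is nonnegative on $[-1,1]$. Then $m:=\max|u|+\max|u''|$, with maxima over $[-1,1]$, is at most $C\int_{-1}^1u$. If $u(0)=0$, then $u'(0)=0$. Otherwise, Taylor's formula at the points $\pm\sqrt{u(0)/m}$ gives $|u'(0)|\leq\frac32\sqrt{u(0)\,m}$. In both cases we obtain the following form of Glaeser's inequality:
$$
u'(0)^2\leq C\,u(0)\int_{-1}^1u .
$$
Apply it to $u_i(t):=g_i(\bx+t\eta b)$. We have $u_i'(0)=\eta\,(\nabla^2f(\bx)b)_i$, and $\sum_i\int_{-1}^1u_i\leq4k^2$ by Proposition~\ref{prop:index}(iii). The Cauchy--Schwarz inequality now yields (\ref{eq:point}).

{\em Step 2: correlated signs.} Let $p,p'\in P_0$ and $|\theta|\leq1/2$. Let $(\epsilon_l,\epsilon_l')$ be independent pairs of fair signs with correlation $\theta$. Each value of a pair has probability at least $1/8$, so (\ref{eq:B2}) applies, with orders taken with respect to the pairs. Put $\bx:=p\BOne+\eta\epsilon$ and $M:=\nabla^2f(\bx)$. We prove that
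\begin{equation}\label{eq:model}
\E\,|M\,\nabla f(p'\BOne+\eta\epsilon')|^2\leq C\delta^3 .
\end{equation}

The entries of the gradient are $O(\delta)$ in $L^2$, whereas (\ref{eq:point}) requires a uniform bound. To bridge this gap we adapt the proof of Grothendieck's inequality by truncation (see \cite[Chap.~1]{DieJarTon95}, and \cite{Ble79} for multilinear versions). Let $K_r$ be the least constant such that
$$
(\E|Mb|^2)^{1/2}\leq K_r\max_j\|b_j\|_2
$$
for all random vectors $b$ whose entries have order at most $r$. Note that $K_r\leq K_n<\infty$ for all $r$.

Take such a vector with $\max_j\|b_j\|_2\leq1$. Put $c:=Mb$ and $\|c\|:=(\E|c|^2)^{1/2}$. The entries of $c$ have order at most $r+k$, and those of $Mc$ have order at most $r+2k$. For $\lambda>0$, write $b=b'+b''$ with $b_j':=b_j1_{\{|b_j|\leq\lambda\}}$. By (\ref{eq:point}), Proposition~\ref{prop:local}, and (\ref{eq:B2}),
$$
\E[c^{\top}Mb']\leq C\lambda\Big(\sum_i\|g_i(\bx)\|_2\,\|c_i\|_4^2\Big)^{1/2}\leq C\lambda\,3^r\sqrt\delta\,\|c\|,
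$$
where $C$ does not depend on $r$. Next, $\|b_j''\|_2\leq\|b_j\|_4^2/\lambda\leq9^r/\lambda$. In $\E[c^{\top}Mb'']=\E[(Mc)^{\top}b'']$ we may replace each $b_j''$ by its orthogonal projection onto the functions of order at most $r+2k$. Therefore
$$
\E[c^{\top}Mb'']\leq\|c\|\,K_{r+2k}\,9^r/\lambda .
$$
The two left-hand sides add up to $\|c\|^2$. Choosing $\lambda=2\cdot9^r\cdot27^{2k}$, we arrive at
$$
27^{-r}K_r\leq C\sqrt\delta+\frac12\,27^{-(r+2k)}K_{r+2k}.
$$
The supremum of $27^{-r}K_r$ over $r$ is finite, so it is at most $2C\sqrt\delta$. In particular $K_k\leq C\sqrt\delta$, and (\ref{eq:model}) follows from Proposition~\ref{prop:local}.

{\em Step 3: general pairs.} The entries of
$$
Q(\by,\bz):=\nabla^2f(p\BOne+\by)\,\nabla f(p'\BOne+\bz)
$$
are polynomials of degree at most $2k$, affine in each $y_l$ and in each $z_l$. Given $\gamma\in\R$, substitute $\gamma+\zeta_l$ for every product $y_lz_l$. Each entry becomes a linear combination of monomials that contain at most one of $y_l,z_l,\zeta_l$ for each $l$. Let $q(p,p',\gamma)$ be the list of all coefficients of all entries. It is a polynomial of degree at most $k$ in each of $p$, $p'$, and $\gamma$.

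Suppose that the pairs $(y_l,z_l)$ are as in the lemma, and take $\gamma=\E[y_1z_1]$. Then $y_l$, $z_l$, and $\zeta_l=y_lz_l-\gamma$ are centered. Let $\Sigma$ be their covariance matrix. The monomials with index set $S$ form the Hoeffding component of index $S$, and its squared norm is the quadratic form $\Sigma^{\otimes s}$ evaluated at their coefficients. Since $s\leq2k$ and $\Sigma$ has trace at most $3$,
\begin{equation}\label{eq:upper}
\E|Q(\by,\bz)|^2\leq C\,|q(p,p',\gamma)|^2 .
\end{equation}
For the pairs $(\eta\epsilon_l,\eta\epsilon_l')$ of Step 2 we have $\gamma=\eta^2\theta$. The eigenvalues of $\Sigma$ are then $\eta^2(1\pm\theta)$ and $\eta^4(1-\theta^2)$, which are bounded away from zero. For these pairs (\ref{eq:upper}) can thus be reversed, and (\ref{eq:model}) gives
$$
|q(p,p',\gamma)|^2\leq C\delta^3\qquad(p,p'\in P_0,\ |\gamma|\leq\eta^2/2).
$$
Lagrange interpolation in each of the three variables extends this bound to all $p,p'\in P$ and $|\gamma|\leq1$. The lemma now follows from (\ref{eq:upper}).\qed

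\section*{Appendix B: Proof of Lemma \ref{lemma:skew}}

Let $\lambda:=\lambda_0\min\{1,\sqrt{h/\alpha^3}\}$. The constants $\lambda_0\leq1/48$ and $c\leq1/6$ will be chosen small in terms of $\eps$. The constants implied by $O(\cdot)$ are absolute.

{\em The capacity.} Define
$$
\theta_i:=\frac{\phi_i\,(1_{\{i\in J\}}-\alpha)}{\sqrt h},\qquad\theta(S):=\sum_{i\in S}\theta_i .
$$
Then $\theta(N)=0$, $\sum_i\theta_i^2\leq1$, and $|\theta(S)|\leq\alpha/\sqrt h$ for all $S$. The set function
$$
u(S):=\sqrt h\,\big(\lambda\,\theta(S)^2+\lambda^2\,\theta(S)^3\big)
$$
has degree at most three and vanishes at $\varnothing$ and at $N$. For $i\notin S$, the mean value theorem gives
\begin{equation}\label{eq:marg}
u(S\cup\{i\})-u(S)=\sqrt h\,\theta_i\,(2y+3y^2)
\end{equation}
for some $y$ between $\lambda\theta(S)$ and $\lambda\theta(S\cup\{i\})$. Note that $-1/3\leq2y+3y^2\leq1+4y^2$. For $i\in J$ we have $0\leq\sqrt h\,\theta_i\leq\phi_i$, so (\ref{eq:marg}) is at least $-\phi_i/3$. For $i\notin J$ we have $\sqrt h\,\theta_i=-\alpha\phi_i$, so (\ref{eq:marg}) is at least
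$$
-\phi_i\,(\alpha+4\lambda^2\alpha^3/h)\geq-\phi_i\,(c+4\lambda_0^2)\geq-\phi_i/3 .
$$

Let $\psi_i$ be the Shapley value of $u$, so that $\sum_i\psi_i=0$. If a random set $S$ contains each criterion independently with probability $p$, then $\E\,\theta(S)^2\leq1$. In (\ref{eq:marg}), applied to $S\setminus\{i\}$, we have $|y|\leq\lambda(|\theta(S)|+1)$. Formula (\ref{eq:owen}) therefore gives
$$
|\psi_i|\leq(4\lambda+12\lambda^2)\,\phi_i\leq16\lambda\phi_i\leq\phi_i/3 .
$$
It follows that
$$
v(S):=u(S)+\sum_{i\in S}(\phi_i-\psi_i)
$$
is a $3$-additive capacity with Shapley value $\phi$.

{\em Its score.} Put $Y(t):=\sum_i\theta_i\xi_i(t)=\theta(\{i\mid X_i>t\})$. By (\ref{eq:layer}),
$$
\frac{W-\E W}{\sqrt h}=L+\lambda Q_2+\lambda^2Q_3,
$$
where
$$
L:=\sum_i\frac{\phi_i-\psi_i}{\sqrt h}\Big(X_i-\frac12\Big),\qquad Q_j:=\int_0^1\big(Y(t)^j-\E Y(t)^j\big)\,dt .
$$
The number $\tau:=\|L\|_2$ lies between two positive absolute constants, and $\|Q_j\|_2=O(1)$ by (\ref{eq:B1}). The reflection $X\mapsto\BOne-X$ changes the sign of $L$ and fixes $Q_2$. Hence $L$ is symmetric and $\E[LQ_2]=0$. The standardized score is thus $W^*=(L+\lambda Q_2)/\tau+O(\lambda^2)$ in $L^2$. For the odd function $\chi(x):=xe^{-x^2/2}$, Taylor's formula gives
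\begin{equation}\label{eq:taylor}
\E\chi(W^*)=\frac\lambda\tau\int_0^1\E\big[\chi'(L/\tau)\,\big(Y(t)^2-\E Y(t)^2\big)\big]\,dt+O(\lambda^2).
\end{equation}

The vector $(L/\tau,Y(t))$ is a sum of independent centered vectors of length $O(\phi_i/\sqrt h)$. We replace them one at a time by Gaussian vectors with the same covariances. The third derivatives of the function under the expectation in (\ref{eq:taylor}) are $O(1+y^2)$, where $y$ is its second argument. So the total error is $O(\sum_i\phi_i^3/h^{3/2})=O(c)$.

For the Gaussian vector, the expectation equals $\rho(t)^2\,\E\chi'''(Z)$, where $Z$ is standard normal, $\E\chi'''(Z)=-3/(4\sqrt2)$, and
$$
\rho(t):=\Cov(L/\tau,Y(t))=\frac{t(1-t)}{2\tau}\sum_i\frac{(\phi_i-\psi_i)\,\theta_i}{\sqrt h}.
$$
The last sum is at least $\eps-\alpha-16\lambda$. If $\lambda_0$ and $c$ are small enough multiples of $\eps^2$, then (\ref{eq:taylor}) yields $|\E\chi(W^*)|\geq c_1\eps^2\lambda$ with an absolute constant $c_1>0$. On the other hand, $\E\chi(Z)=0$, and integration by parts gives $|\E\chi(W^*)|\leq d(W)\int_{\R}|\chi'|$. Decreasing $c$ once more completes the proof.\qed

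\section*{Appendix C: Proof of Proposition \ref{prop:log}}

Fix $z\geq1$. Split $N$ into a set $J$ of size $m$ and a set $J'$ of size $M$. Put $\theta_i:=1/\sqrt m$ on $J$ and $\theta_i:=-\sqrt m/M$ on $J'$, and define $\theta(S)$ and $Y(t)$ as in Appendix B. Let
$$
v(S):=\frac{|S\cap J'|}{M}+\lambda\big(e^{z\theta(S)}-1\big),\qquad\lambda:=\frac{e^{-z\sqrt m}}{z\sqrt m}.
$$
Adding an element of $J'$ lowers the second term by at most $1/M$, so $v$ is a capacity. Let $m\to\infty$, with $M$ so large that $M\lambda^2\to\infty$. Then $W/\lambda$ differs from $\int_0^1e^{zY(t)}dt$ by a variable whose variance tends to zero.

The finite-dimensional laws of $Y$ converge to those of a Brownian bridge $B$, with covariance $\gamma(t,t')=\min\{t,t'\}-tt'$. Jointly with them, the standardized means of the inputs over $J$ and $J'$ converge to $\sqrt{12}\int_0^1B$ and to a normal variable independent of $B$. All these variables are uniformly subgaussian, so the variances and covariances used below converge.

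Put $U:=\int_0^1e^{zB(t)}dt$ and $I:=\int_0^1e^{z^2t(1-t)/2}dt\geq1$. At least half of $I$ comes from $[1/4,3/4]$. By symmetry, $A_1\hat f$ is the projection of $\hat f$ onto the constants and the two means. Hence
$$
\lambda^{-2}\Var(A_1\hat f)\longrightarrow3z^2\Big(\int_0^1t(1-t)\,e^{z^2t(1-t)/2}dt\Big)^2\asymp z^2I^2 .
$$
Next, $\int_0^1Y(t)^kdt$ is the Lov\'asz extension of $\theta(S)^k$, so it belongs to $V_k$, and its variance is at most $C$. Weighting by $e^{zB(t)}$ shifts the mean of $B(t')$ by $z\gamma(t,t')$. Since centered normal variables have nonnegative moments,
$$
\Cov\Big(U,\int_0^1B^k\Big)\geq z^k\int_0^1\!\!\int_0^1e^{z^2t(1-t)/2}\,\gamma(t,t')^k\,dt\,dt'\geq\frac{z^kI}{C}.
$$
Finally, $\Var(U)\leq e^{z^2/2}$. For large $m$ we therefore have
$$
R_k\geq z^{2k-2}R_1/C,\qquad R_1\geq e^{-z^2/2}/C .
$$
The second inequality gives $\log(e/R_1)\leq Cz^2$, and the first then gives the required bound. Since $R_k\leq1$, the first also shows that $R_1\to0$ as $z\to\infty$.\qed

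\end{document}
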